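# Ring Radius Effects in Positron Emission Tomography: The Exponents 8/5 and 5/3

Claude

*Autonomous unpublished manuscript*

In the Johnstone–Silverman model of positron emission tomography, $N$ detectors lie on the boundary of the disk being imaged, and their roughly $N^2/2$ counts resolve only about $N\log N$ coefficients of the image. We ask what happens when the ring is given radius $1+\varepsilon$. For every expected number of emissions $n$, every $N$ and every $\varepsilon\in[0,1]$, we determine up to logarithmic factors the smallest minimax risk attainable with a ring of that radius. The dependence on the radius is polynomial and is not monotone. The number of resolvable coefficients is $N$ for $\varepsilon\le 1/N$, rises to $N^{5/3}$ at $\varepsilon=N^{-1/3}$, and falls to $N^{8/5}$ for fixed $\varepsilon>0$. Equal detectors attain neither exponent. The results hold for the exact binned Poisson model and for arbitrary estimators, with no matching SVD assumption.

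## 1. INTRODUCTION

Suppose that emissions occur in the unit disk $\mathcal B$ according to a Poisson process with intensity $nf$, and that each sends two photons along a uniformly oriented line. A ring of $N$ detectors records only which two detectors the line meets. Johnstone and Silverman (1991), hereafter JS, studied how the accuracy of estimating $f$ depends on $n$ and $N$ when the detectors are equal arcs of the unit circle. They closed by observing that their minimax estimator uses only about $N\log N$ of the $N(N-1)/2$ available coefficients, and proposed this phenomenon for further study.

In that model the ring is the boundary of the region being imaged. This looks like a normalization, but we show that it determines the rate.

### 1.1 Rings with Clearance

A *ring with clearance* $\varepsilon\in[0,1]$ is a partition of the circle of radius $R=1+\varepsilon$, concentric with $\mathcal B$, into at most $N$ arcs. These arcs are the detectors, and they need not be equal. We observe the number of photon lines joining each pair of detectors, including a detector paired with itself. An *edge line* is a line through two distinct endpoints of detectors.

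### 1.2 The Question

How far from the object should the ring be placed? Over the smoothness classes of JS, with index $a$, the error that remains when counts are plentiful turns out to be $M_G^{-2a}$, where up to logarithmic factors

$$
M_G=\begin{cases}N, & 0\le\varepsilon\le N^{-1},\\ \varepsilon N^2,& N^{-1}\le\varepsilon\le N^{-1/3},\\ N^{8/5}\varepsilon^{-1/5},& N^{-1/3}\le\varepsilon\le1.\end{cases}\tag{1}
$$

Thus a ring in contact with the object has error floor $N^{-2a}$. A ring of twice the radius has floor $N^{-16a/5}$, and the best radius gives $N^{-10a/3}$.

Two obstructions compete. A close ring misses thin features that point at the middle of a detector. A distant ring has too few edge lines nearly tangent to $\mathcal B$, and misses thin features lying along the rim. We show that nothing else limits the resolution, and we also find the effect of finite $n$.

### 1.3 Earlier Work

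Without discretization the minimax rate is $n^{-a/(a+1)}$ (Johnstone and Silverman, 1990); see Cavalier and Koo (2002) for other function classes. Subject to an approximation to the binning operator, JS found that $N\asymp n^{1/(2a+2)}$ equal detectors preserve this rate at $\varepsilon=0$. Their argument uses the discrete orthogonality relations of Marr (1974). Bickel and Ritov (1995) treat linear functionals.

The sampling theory of tomography does allow a larger ring and other geometries (Natterer, 1993; Faridani, 2006; Monard and Stefanov, 2023). It mainly concerns periodic sampling of essentially band-limited functions, where the geometry enters through the constants in a Nyquist condition. We know of no earlier result in which the radius changes a minimax exponent.

Several of our tools come from elsewhere. Functions invisible to finitely many projections go back to Smith et al. (1977) and Louis (1984). Matrix concentration is used to justify random sampling by Cohen et al. (2013), Krieg and Ullrich (2021) and Kämmerer et al. (2021). Recovery of mixed smoothness classes in an isotropic norm is studied by Byrenheid et al. (2016). In those sampling problems the points can be chosen separately, whereas here about $N^2$ bins are determined by $N$ endpoints. The idea that unequal spacing can extract far more than $N$ degrees of freedom from $N$ sensors is familiar in array processing (Pal and Vaidyanathan, 2010).

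## 2. FUNCTION CLASSES AND MINIMAX RISKS

### 2.1 The Singular Value Decomposition

Equip $\mathcal B$ with normalized area measure. Write a line as $\{z:z\cdot(\cos\phi,\sin\phi)=s\}$. For lines meeting the interior of $\mathcal B$, put $s=\cos\theta$ with $0<\theta<\pi$.

Each line has two parametrizations, or orientations, and we choose between them by a fair coin. This does not change the information in the data. The photon lines $Y_1,Y_2,\dots$ then form a Poisson process with intensity $n\,\mathcal Pf\,d\lambda$, where $\mathcal Pf$ is the average of $f$ over the chord and $d\lambda=\pi^{-2}\sin^2\theta\,d\theta\,d\phi$.

Let $Z_{jk}$, $j,k\ge0$, be the orthonormal Zernike polynomials, of degree $j+k$ and angular frequency $j-k$. As in JS, Section 6.1,

$$
\mathcal PZ_{jk}=b_{jk}\psi_{jk},\qquad b_{jk}=(j+k+1)^{-1/2},\qquad \psi_{jk}=e^{i(j-k)\phi}\frac{\sin (j+k+1)\theta}{\sin\theta}.
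$$

For $f=\sum f_{jk}Z_{jk}$ put $\|f\|_a^2=\sum\{(j+1)(k+1)\}^{2a}|f_{jk}|^2$, and let

$$
\mathcal F_0=\{f\text{ real}: f_{00}=1,\ \|f-1\|_a\le C_0\}.
$$

We assume $a>1$. Since $|Z_{jk}|\le(j+k+1)^{1/2}$, we may and do take $C_0>0$ so small that $\frac12\le f\le\frac32$ throughout $\mathcal F_0$. The same bounds then hold for $\mathcal Pf$.

Unadorned norms are $L^2$ norms. The constants in $\lesssim$ and $\asymp$ may depend on $a$ and $C_0$, but never on $n$, $N$, $\varepsilon$ or the ring.

### 2.2 The Main Results

The minimax risk of a ring is $\inf_{\hat f}\sup_{f\in\mathcal F_0}E\|\hat f-f\|^2$, the infimum being over all estimators based on its counts. Let $\mathcal M(n,N,\varepsilon)$ be the infimum of this risk over rings with clearance $\varepsilon$ and at most $N$ detectors. With $M_G$ as in (1) and $1/0=\infty$, define

$$
M_S=\min\left\{n^{1/(2a+2)},\ (nN)^{1/(2a+3)},\ (nN^2/\varepsilon)^{1/(2a+4)}\right\},\qquad M_*=\min(M_S,M_G).
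$$

**Theorem 1.** *For all $n\ge1$, $N\ge1$ and $0\le\varepsilon\le1$,*

$$
M_*^{-2a}(\log 3M_*)^{-24a}\lesssim\mathcal M(n,N,\varepsilon)\lesssim M_*^{-2a}(\log 3M_*)^{48a}.
$$

**Theorem 2.** *For every $n$, the ring of $N$ equal detectors with clearance $\varepsilon$ has minimax risk $\gtrsim M_E^{-2a}(\log 3N)^{-24a}$, where*

$$
M_E=\min\{\max(N,\varepsilon N^2),\ N\varepsilon^{-1/2}\}\le N^{4/3}.
$$

The lower bounds are proved in Section 3 and the upper bound in Section 4. In Section 5 we optimize over $\varepsilon$.

### 2.3 Coordinates

The line $(\phi,\theta)$ meets the unit circle at polar angles $x,y$ and the ring at polar angles $\alpha,\beta$, where

$$
x=\phi+\theta,\quad y=\phi-\theta,\qquad \alpha=\phi+A,\quad\beta=\phi-A,\qquad R\cos A=\cos\theta.
$$

The *bins* are the sets $\{\alpha\in I,\ \beta\in I'\}$ for detectors $I,I'$. Lengths of arcs are always angular. The derivative $\sigma=A'(\theta)=\sin\theta\,(\sin^2\theta+R^2-1)^{-1/2}$ satisfies

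$$
\sigma\asymp\frac{\sin\theta}{(\sin^2\theta+\varepsilon)^{1/2}},\qquad 1-\sigma\asymp\frac{\varepsilon}{\sin^2\theta+\varepsilon}\gtrsim\varepsilon, \tag{2}
$$

and we have

$$
2\sigma\,dx=(1+\sigma)\,d\alpha-(1-\sigma)\,d\beta,\qquad 2\sigma\,dy=(1+\sigma)\,d\beta-(1-\sigma)\,d\alpha. \tag{3}
$$

Let $\tau$ be the uniform probability measure on the $(x,y)$ torus. Then $d\tau=d\phi\,d\theta/2\pi^2$, and here $\phi$ may be replaced by any of $x,\alpha,\beta$. Put $\kappa=1-e^{i(y-x)}$, so that $|\kappa|=2\sin\theta$. With $h_{jk}=b_{jk}f_{jk}$, the singular value decomposition becomes

$$
H:=\kappa\,\mathcal Pf=\sum_{j,k\ge0}h_{jk}\left\{e^{i(jx-ky)}-e^{i((j+1)y-(k+1)x)}\right\},\qquad \mathcal Pf\,d\lambda=\tfrac12\bar\kappa H\,d\tau. \tag{4}
$$

## 3. LOWER BOUNDS

### 3.1 The Information in the Counts

**Proposition 1.** *Every ring has minimax risk $\gtrsim M_S^{-2a}$.*

*Proof.* Let $M=\lceil M_S\rceil$. Put $\iota_j=\sum_D\lambda(D)^{-1}|\int_D\psi_{j0}\,d\lambda|^2$, summing over bins of positive measure. We claim that

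$$
\sum_{M<j\le2M}\iota_j\lesssim\min\{M,\ N,\ N^2/(\varepsilon M)\}. \tag{5}
$$

The first bound holds because $\iota_j\le1$. By (4), $\psi_{j0}\,d\lambda=\frac12(\bar\kappa e^{ijx}+\kappa e^{ijy})\,d\tau$. Reversing orientation exchanges the two terms and permutes the bins, so it suffices to treat the first term.

For the bin $D$ of the pair $I,I'$, define

$$
D_x=\{\theta: x-\theta+A(\theta)\in I,\ x-\theta-A(\theta)\in I'\},
$$

$$
F(x)=\int_{D_x}\bar\kappa\,d\theta,\qquad W(x)=\int_{D_x}|\kappa|^2d\theta .
$$

Then $\int W\asymp\lambda(D)$, and the integrals $\int_D\bar\kappa e^{ijx}d\tau$ are, up to a fixed factor, Fourier coefficients of $F$.

Since $\theta+A(\theta)$ has derivative at least 1, we have $|D_x|\le|I'|$ and so $|F|^2\le|I'|W$. By Parseval's identity, $D$ contributes $O(|I'|)$ to (5). Summing over $I$ and $I'$ gives the second bound.

If $\varepsilon>0$, then (2) shows that the symmetric difference of $D_{x+1/M}$ and $D_x$ has measure $\lesssim1/(\varepsilon M)$. Hence

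$$
|F(x+1/M)-F(x)|^2\lesssim(\varepsilon M)^{-1}\{W(x+1/M)+W(x)\}.
$$

Also $|e^{ij/M}-1|\gtrsim1$ for $M<j\le 2M$. By Parseval's identity again, each of the at most $N^2$ bins contributes $O(1/(\varepsilon M))$. This proves (5).

For small $c$, the functions

$$
1+cM^{-a-1/2}\sum_{M<j\le2M}\xi_j\operatorname{Re}Z_{j0},\qquad \xi_j\in\{0,1\},
$$

lie in $\mathcal F_0$. Every bin has mean count at least $n\lambda(D)/2$. Changing $\xi_j$ therefore gives a Kullback–Leibler divergence $\lesssim c^2nM^{-2a-2}\iota_j$, whatever the other coordinates are. By (5) and the choice of $M$, these bounds have average $O(c^2)$, so at least half of them are below $1/2$ when $c$ is small. Assouad's lemma (Tsybakov, 2009, Section 2.7), applied to those coordinates, gives risk $\gtrsim M\cdot M^{-2a-1}$. ∎

### 3.2 Invisible Functions

Call $u$ *invisible* if $\int_D\mathcal Pu\,d\lambda=0$ for every bin $D$. Such a function has mean zero. Write $Xv(\phi,s)$ for the integral of $v$ along the line $(\phi,s)$.

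Our first lemma converts conditions on bins into conditions on lines. The identity in its proof is a relative of the intertwining relations behind the singular value decomposition (Monard, 2020).

**Lemma 1.** *Let $v\in C^\infty(\mathbb R^2)$ be supported in $\mathcal B$. If $Xv$ vanishes on every edge line, then $u=\Delta\{(R^2-|z|^2)v\}$ is invisible.*

*Proof.* Write $z=s(\cos\phi,\sin\phi)+\xi(-\sin\phi,\cos\phi)$ and $V_i=\int\xi^iv\,d\xi$. Since $\partial_\phi v=s\partial_\xi v-\xi\partial_sv$, we have

$$
\partial_\phi V_0=-\partial_sV_1,\qquad \partial_\phi V_1=-sV_0-\partial_sV_2 .
$$

Using $X\Delta=\partial_s^2X$, we obtain

$$
Xu=\partial_s^2\{(R^2-s^2)V_0-V_2\}=\partial_s\{(R^2-s^2)\partial_sV_0-sV_0\}-\partial_\phi^2V_0 .
$$

With $s=R\cos A$ and $G=V_0R\sin A$, this reads

$$
R\sin A\cdot Xu=(\partial_A^2-\partial_\phi^2)G=-4\partial_\alpha\partial_\beta G.
$$

The function $G$ is smooth on the $(\alpha,\beta)$ torus and vanishes to infinite order on its diagonal. Moreover

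$$
\mathcal Pu\,d\lambda=(2\pi^2)^{-1}Xu\,ds\,d\phi=-\pi^{-2}\partial_\alpha\partial_\beta G\,d\alpha\,d\beta .
$$

Each bin integral is thus a multiple of an alternating sum of four corner values of $G$, all of which are zero. ∎

The next lemma lets us correct a nearly invisible function to an exactly invisible one, however closely the edge lines cluster.

**Lemma 2.** *For each integer $i\ge0$ there is an integer $i'$ with the following property. Let $r$ be a smooth real function with $r(\phi+\pi,-s)=r(\phi,s)$ that vanishes for $|s|\ge1$. Then there is a smooth real $v$, supported in $\mathcal B$, such that $Xv=r$ on every edge line and*

$$
\|v\|_{C^i}\lesssim_i N^{i'}\|r\|_{C^{i'}}.
$$

*Proof.* Write $r=\sum r_m(s)e^{im\phi}$. For $m\ne0$ choose an even smooth function $\zeta_m=\zeta_{-m}$, with values in $[0,1]$, that vanishes for $|s|\ge1$ and at the $s$ coordinates of all edge lines. There are at most $N^2$ such coordinates. We can therefore arrange that $\zeta_m=1$ on $[-1,1]$ outside a set of measure $m^{-2}$, and that its $j$th derivative is $O_j((Nm)^{2j})$.

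Expansion in Legendre polynomials shows that a polynomial $q$ of degree less than $|m|$ satisfies $\sup|q|^2\le\frac12m^2\int|q|^2$ on $[-1,1]$. Hence $\int\zeta_m|q|^2\ge\frac12\int|q|^2$. There is consequently a unique such polynomial $q_m$ for which $r_m-\zeta_mq_m$ is orthogonal to all polynomials of degree less than $|m|$, and $\|q_m\|\le2\|r_m\|$.

Put $\tilde r=r-\sum_{m\ne0}\zeta_mq_me^{im\phi}$. By Markov's inequality for derivatives of polynomials and the rapid decay of $\|r_m\|$, this function is smooth, and $\|\tilde r\|_{C^{i+3}}\lesssim_i N^{i'}\|r\|_{C^{i'}}$ for a suitable $i'$. By uniqueness of the $q_m$, it is real and has the same symmetry as $r$. It agrees with $r$ on the edge lines. For every $j$, its moment $\int s^j\tilde r\,ds$ is a homogeneous polynomial of degree $j$ in $(\cos\phi,\sin\phi)$.

The Helgason–Ludwig theorem states that a smooth function with this symmetry and these moments, vanishing for $|s|\ge1$, equals $Xv$ for a smooth $v$ supported in $\mathcal B$ (Natterer, 1986, Section II.4). The Fourier slice formula gives $\|v\|_{C^i}\lesssim_i\|\tilde r\|_{C^{i+3}}$. ∎

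A *needle* is a rectangle $T\subset\mathcal B$ of half-length $l$ and half-width $w\le l$. Its *ends* are the two sides of length $2w$. It is *missed* if no edge line meets both ends.

**Lemma 3.** *Let $N$ be sufficiently large. Suppose that a ring misses a needle with $w\ge N^{-2}$ on which $1-|z|^2\le d$. Then for every $n$ its minimax risk is $\gtrsim(d/w^2)^{-2a}(\log N)^{-24a}$.*

*Proof.* Use orthogonal coordinates $(z_1,z_2)$ centered in the needle, so that $T=[-l,l]\times[-w,w]$. We continue to write $|z|$ for distance from the center of $\mathcal B$. Let $\eta(\xi)=\exp\{-1/(1-\xi^2)\}$ for $|\xi|<1$, and zero otherwise; then $|\eta^{(i)}|\le C^{i+1}(i!)^2$. Put $\Omega=(\log N)^3$ and

$$
v_0=\eta(2z_1/l)\,\eta(8z_2/w)\cos(\Omega z_2/w).
$$

The line $z_2=b_0+b_1z_1/l$ meets both ends exactly when $|b_0|+|b_1|\le w$. Let $\chi$ be a fixed smooth function of $(b_0/w,b_1/w)$, equal to 1 when $|b_0|+|b_1|\le w/2$ and to 0 when $|b_0|+|b_1|\ge w$. Set $\chi=0$ on the lines $z_1=\text{const}$. Then $r=(1-\chi)Xv_0$ agrees with $Xv_0$ on the edge lines.

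A line that meets the support of $v_0$ has $|b_0|\le w/8+|b_1|/2$. If also $\chi\ne1$, then $|b_1|\ge w/4$. The integral of $v_0$ along such a line is a bounded multiple of

$$
\int\eta\{2(w\xi-b_0)/b_1\}\,\eta(8\xi)\cos\Omega\xi\,d\xi .
$$

Integrating by parts about $c\Omega^{1/2}$ times bounds this by $O(\exp(-c'\Omega^{1/2}))$. The same holds for lines $z_1=\text{const}$. Thus $\sup|r|$ is smaller than any power of $1/N$. Each $C^i$ norm of $r$ is at most a power of $N$, so by interpolation each is also smaller than any power of $1/N$.

Lemma 2 now gives $v_1$, with $Xv_1=r$ on the edge lines, that is equally small in any prescribed $C^i$ norm. By Lemma 1,

$$
u=\Delta\{(R^2-|z|^2)(v_0-v_1)\}
$$

is invisible.

Let $d_0$ be the value of $R^2-|z|^2$ at the center of $T$. Since $T\subset\mathcal B$, both $d$ and $d_0$ are at least $w$. By concavity, $R^2-|z|^2$ lies between $d_0/2$ and $2d_0$ on the support of $v_0$. Hence $U=(R^2-|z|^2)v_0$ has $\|U\|\asymp d_0(lw)^{1/2}$, and its derivatives of order $i$ are $O(d_0(\Omega/w)^i)$. Poincaré's inequality across the needle gives $\|U\|^2\lesssim w^2\|\nabla U\|^2\le w^2\|U\|\|\Delta U\|$. Since $w^{-2}d_0(lw)^{1/2}\ge1$, the contribution of $v_1$ is negligible, and

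$$
\|u\|\gtrsim w^{-2}d_0(lw)^{1/2}.
$$

Zernike's operator $\mathcal L=1-\operatorname{div}\{(1-|z|^2)\nabla\}$ is symmetric on $C^\infty(\mathcal B)$, and $\mathcal LZ_{jk}=(2j+1)(2k+1)Z_{jk}$. As $1-|z|^2\le d$ on $T$ and $d\ge w$, each application of $\mathcal L$ multiplies the derivative bounds above by $O(d\Omega^2/w^2)$. For $i=\lceil a\rceil$ we therefore have

$$
\|\mathcal L^iu\|\lesssim\Omega^2(d\Omega^2/w^2)^i\|u\|.
$$

By Hölder's inequality,

$$
\|u\|_a\le\|u\|^{1-a/i}\|\mathcal L^iu\|^{a/i}\lesssim\Omega^{4a}(d/w^2)^a\|u\| .
$$

The two functions $1\pm C_0u/\|u\|_a$ belong to $\mathcal F_0$ and give the data the same distribution. The minimax risk is thus at least $C_0^2\|u\|^2/\|u\|_a^2$. ∎

### 3.3 Finding Missed Needles

We may assume that $N$ is large. Indeed, a ring with few detectors is also a ring with at most $N'$ detectors for a fixed large $N'$, and the first construction below then bounds its risk away from zero.

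**3.3.1 Radial needles.** Some detector has length at least $2\pi/N$. Rotate so that its midpoint is on the positive horizontal axis. Put

$$
e=\max(\varepsilon,1/N),\qquad w=1/(10N),\qquad T=[1-e,1-e/2]\times[-w,w].
$$

Then $T\subset\mathcal B$, and we can take $d=2e$. A line meeting both ends stays within $7w$ of the axis for abscissas between $1-e$ and $R$. It therefore crosses the ring in the interior of the chosen detector, and is not an edge line. So $T$ is missed, and

$$
d/w^2\asymp\max(N,\varepsilon N^2). \tag{6}
$$

**3.3.2 Tangential needles.** Let $0<t\le\frac12$, $s_0\in[1-2t^2,1-t^2]$ and $w\le t^2/2$. Consider the needle of half-length $t/2$ and half-width $w$ whose axis is the line $(\phi_0,s_0)$ and whose center is the point of that line nearest the origin. It lies in $\mathcal B$, and we can take $d=5t^2$. Any line meeting both ends has an orientation for which

$$
|\phi-\phi_0|\le2w/t,\qquad|s-s_0|\le w+2w^2/t^2\le2w. \tag{7}
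$$

Suppose that $\varepsilon\ge N^{-1/3}$, and put

$$
h=N^{-4/5}\varepsilon^{1/10},\qquad t=N^{-2/5}\varepsilon^{3/10}.
$$

Then $t^2=h\varepsilon^{1/2}$, $t=N^2h^3$, $Nh\ge1$ and $h\le t$. Consider the lines with $|\phi-\phi_0|\le h$ and $1-2t^2\le s\le1$. Since $|dA/ds|\le(2\varepsilon)^{-1/2}$, their coordinates $\alpha$ and $\beta$ lie within $3h$ of $\phi_0\pm\arccos(1/R)$, respectively.

Averaging over $\phi_0$, we can choose it so that these two arcs together contain at most $2Nh$ endpoints. At most $(Nh)^2$ of the lines under consideration are then edge lines. Their $s$ coordinates leave free an open subinterval of $[1-2t^2,1-t^2]$ of length $t^2/(2N^2h^2)=th/2$. Let $s_0$ be its midpoint and let $w=th/10$. By (7) the needle is missed, and

$$
d/w^2\asymp h^{-2}=N^{8/5}\varepsilon^{-1/5}. \tag{8}
$$

In both constructions $w\ge N^{-2}$ for large $N$. Since $N\le M_G$, Lemma 3 with (6) and (8), together with Proposition 1, proves the lower bound in Theorem 1.

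**3.3.3 Equal detectors.** Here every edge line has $A\in(\pi/N)\mathbb Z$. If $\varepsilon\ge1/N$, take $t^2=\varepsilon^{1/2}/N$. The interval $[1-2t^2,1-t^2]$ then contains at most one $s$ coordinate of an edge line. By (7), some tangential needle with $w=t^2/10$ is missed, and it has $d/w^2\asymp N\varepsilon^{-1/2}$. Together with (6), which suffices when $\varepsilon<1/N$, this proves Theorem 2. ∎

## 4. THE UPPER BOUND

Throughout this section $M$ is a sufficiently large power of 4 and $L=\log M$. Put

$$
N_0(M)=\max\left[\min\{M,(M/\varepsilon)^{1/2}\},\ M^{5/8}\varepsilon^{1/8}\right],\qquad \Lambda=1+\frac MN+\frac{\varepsilon M^2}{N^2}.
$$

Note that $M^{1/2}\le N_0(M)\le M$, and that $N_0(M)\le N$ exactly when $M\le M_G$.

**Proposition 2.** *If $N\ge L^{12}N_0(M)$, there are a ring with at most $N$ detectors and a linear estimator whose risk over $\mathcal F_0$ is*

$$
\lesssim M^{-2a}+n^{-1}L^{17}M^2\Lambda.
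$$

In proving this we may assume $N\le M^2$, since otherwise we use only $M^2$ detectors. We build a random ring whose bins give an accurate quadrature rule for the Fourier coefficients in (4), and then invert the resulting linear system.

### 4.1 Weights on the Torus

Write $\langle j\rangle=1+|j|$. For any function $H$ and any bounded real function $p$ on the $(x,y)$ torus, define

$$
\|H\|_*^2=\sum_{j,k\in\mathbb Z}\left\{1+\frac{\langle j\rangle^2\langle k\rangle^2}{M^2}\right\}|\hat H(j,k)|^2,\qquad [p]=\sup_{\|H\|_*\le1}\left|\int|H|^2p\,d\tau\right| .
$$

Since the form is Hermitian, $|\int H\bar Pp\,d\tau|\le[p]\,\|H\|_*\|P\|_*$.

A *box* is a product of two arcs with lengths $u,v\le1$ and $uv=1/M$. For $p\ge0$ let

$$
\rho(p)=M\sup_{\text{boxes}}\int_{\text{box}}p\,d\tau .
$$

**Lemma 4.** *For $p\ge0$ we have $\rho(p)\lesssim[p]\lesssim L^2\rho(p)$. Further, let $P$ have frequencies $|j|\le J$, $|k|\le K$, where $J,K\ge1$. Let $P^\sharp(x,y)$ be the supremum of $|P(x',y')|$ over $|x'-x|\le1/J$, $|y'-y|\le1/K$. Then*

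$$
\int (P^\sharp)^2p\,d\tau\lesssim\max(1,JK/M)\,\rho(p)\,\|P\|^2. \tag{9}
$$

*Proof.* Partition the torus into rectangles with sides comparable to $1/J$ and $1/K$. The rescaled Sobolev inequality on each enlarged rectangle, followed by Bernstein's inequality for $P$, shows that the suprema of $(P^\sharp)^2$ over the rectangles have sum $\lesssim JK\|P\|^2$. Each rectangle is covered by $O(1+M/JK)$ boxes. This gives (9).

Split a general $H$ into dyadic frequency blocks $\langle j\rangle\asymp J$, $\langle k\rangle\asymp K$. Apply (9) to each block, and then the triangle and Cauchy–Schwarz inequalities. The result is

$$
[p]\lesssim\rho(p)\sum_{J,K\text{ dyadic}}\min(1,M/JK)\lesssim L^2\rho(p).
$$

Finally, given a box, take for $H$ the product of Dirichlet kernels of degrees $\lfloor1/u\rfloor$ and $\lfloor1/v\rfloor$ centered in it. Then $|H|\gtrsim M$ on the box and $\|H\|_*^2\lesssim M$. Hence $\rho(p)\lesssim[p]$. ∎

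**Lemma 5.** *Fix $C$. Let $p$ be a finite sum of independent nonnegative random functions $p_i$. Suppose that $p\le M^C$ and $\rho(p_i)\le CL^{-8}$ almost surely, and that $[Ep]\le2$. Then $[p-Ep]\le L^{-2}$ except with probability $O(1/M)$.*

*Proof.* If $\|H\|_*\le1$, the part of $H$ with $\max(|j|,|k|)>M^{C+2}$ has $L^2$ norm at most $M^{-C-1}$. Discarding these frequencies changes $[p-Ep]$ by $O(1/M)$.

On the remaining space, of dimension $D=M^{O(1)}$, the $p_i$ define independent positive semidefinite matrices. By Lemma 4 their norms are at most some $b\lesssim L^{-6}$. The sum of their variances has norm $v\le b[Ep]\le2b$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) bounds the probability that the centered sum has norm at least $u$ by

$$
2D\exp\{-u^2/(2v+2bu/3)\}.
$$

For $u=L^{-2}/2$ this is at most $2D\exp(-cL^2)$. ∎

### 4.2 A Random Ring

Let $\delta>0$ be a small constant, to be chosen in Section 4.4. The threshold for $M$ may depend on $\delta$, but implied constants depend on it only when we write $\lesssim_\delta$. Put $N_1=N/L^3$, so that $N_1\ge L^9N_0(M)$.

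Let $J$ run over the powers of 2 from $M^{1/2}$ to $M$, and put $K=M/J\le J$. Take the piecewise linear partition of unity on $0<\theta<\pi$ with knots at $t$ and $\pi-t$, for $t=\pi/2,\pi/4,\dots$. We call $t$ the *scale* of the tent that peaks at either knot.

For each $J$ retain the $O(L)$ tents with $t\ge\delta/K$. Their sum $\Xi_J$ lies in $[0,1]$ and equals 1 when $\min(\theta,\pi-\theta)\ge2\delta/K$.

Fix $J$ and a retained tent $\chi$ of scale $t$. Let $\Theta$ be the $t/4$-neighborhood of its support. We have $\sin\theta\asymp t$ on $\Theta$, and the intervals $\Theta$ of different tents have bounded overlap. Define

$$
\sigma_t=\frac{t}{(t^2+\varepsilon)^{1/2}},\qquad \nu=\frac{\varepsilon}{t^2+\varepsilon},\qquad \ell=t\sigma_t,
$$

$$
w=\frac{\delta^3\sigma_t}{J},\qquad w'=\frac{\delta^3\sigma_t}{K+\nu J},\qquad Q=\lceil L^8\min(1/\ell,M^{1/2})\rceil,\qquad m=\lceil N_1/Q\rceil .
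$$

Then $w,w'\le\delta^2\ell$, $w\le2w'$ and $Qm\asymp N_1$. By (2), $\sigma\asymp\sigma_t$ and $1-\sigma\asymp\nu$ on $\Theta$.

We place the arcs in $Q$ pairs of clusters. Choose $\phi_1,\dots,\phi_Q$ independently and uniformly on the circle, and let

$$
S_i=\{|\phi-\phi_i|\le2\ell,\ \theta\in\Theta\}.
$$

Let $W_i$ and $W_i'$ be the $\ell$-neighborhoods, in the circle, of the ranges of $\alpha$ and $\beta$ on $S_i$. Their lengths are $\asymp\ell$. Choose $m$ arcs of length $w$ with centers uniform in $W_i$, and $m$ arcs of length $w'$ with centers uniform in $W_i'$, all independently given the $\phi_i$.

Let $U_i(\alpha)$ be $|W_i|/(mw)$ times the number of arcs of the first kind that contain $\alpha$. Define $V_i(\beta)$ in the same way from $W_i'$, $w'$ and the arcs of the second kind. Given $\phi_i$, both have mean 1 throughout $S_i$.

Carry this out for every $J$ and every retained tent. The ring is the partition generated by the endpoints of all these arcs and of their rotations through the corresponding angle $1/J$. It has $O(L^2N_1)\le N$ detectors.

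For each tent we use two weights,

$$
\omega_i=\frac{2\pi}{\ell}\left(1-\frac{|\phi-\phi_i|}{\ell}\right)_+\chi(\theta),\qquad \tilde\omega_i=\ell^{-1}1_{S_i}.
$$

Their means are $\chi$ and $(2/\pi)1_\Theta$. Let $p_J$ be the sum over the retained tents of $Q^{-1}\sum_i\omega_iU_iV_i$. Define $\tilde p_J$ in the same way with $\tilde\omega_i$.

**Lemma 6.** *With positive probability, for every $J$,*

$$
[p_J-\Xi_J]\lesssim1/L,\qquad[\tilde p_J]\lesssim1,\qquad\int\tilde p_J^2\,d\tau\lesssim_\delta L^{17}\Lambda .
$$

*Proof.* Fix $J$ and a tent. We apply Lemma 5 three times, conditionally, to pass along the sequence

$$
\chi,\qquad Q^{-1}\sum\omega_i,\qquad Q^{-1}\sum\omega_iU_i,\qquad Q^{-1}\sum\omega_iU_iV_i .
$$

Each term is the conditional mean of the next, and all are bounded by a fixed power of $M$. Since $[\chi]\le1$, the hypothesis $[Ep]\le2$ holds at each stage if the earlier stages succeed. It remains to bound $\rho$ for the summands.

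*The cluster positions.* One side of a box has length at most $M^{-1/2}$. The part of the box with $|\phi-\phi_i|\le2\ell$ therefore has measure $\lesssim\min(M^{-1},\ell M^{-1/2})$. Thus

$$
\rho(\omega_i/Q)\lesssim Q^{-1}\min(1/\ell,M^{1/2})\le L^{-8}.
$$

*The arcs of the first kind.* Parametrize a curve $\alpha=\text{const}$ or $\beta=\text{const}$ by $\theta$. Both $x$ and $y$ move monotonically through at most one revolution, one with speed $1+\sigma\ge1$ and the other with speed $1-\sigma\gtrsim\varepsilon$. Since $\min(u/\varepsilon,v)\le(uv/\varepsilon)^{1/2}$, the curve meets a box in $O(1)$ intervals of $\theta$, each of length

$$
\lesssim\gamma:=\min\{1,(\varepsilon M)^{-1/2}\}.
$$

The summand belonging to one arc is at most a constant multiple of $(N_1w)^{-1}$ times the indicator that $\alpha$ lies in that arc. Integrating in $(\alpha,\theta)$ shows that it has

$$
\rho\lesssim M\gamma/N_1\le N_0(M)/N_1\le L^{-9}.
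$$

*The arcs of the second kind.* Divide each $W_i$ into $\lceil m/L^2\rceil$ equal pieces. By the scalar Chernoff bound, except with probability $O(1/M)$ no piece contains more than $3L^2$ of the centers drawn in $W_i$. In that event every arc $I$ satisfies

$$
\int_IU_i\,d\alpha\lesssim|I|+L^2\ell/m .
$$

For fixed $\beta$ we have $d\alpha=2\sigma\,d\theta$. The integral of $U_i$ with respect to $\theta$, over a subinterval of $\Theta$ of length $O(\gamma)$, is therefore $\lesssim\gamma+L^2t/m$. The summand belonging to one arc of the second kind thus has

$$
\rho\lesssim\frac{M\gamma}{N_1}+\frac{L^2MtQ}{N_1^2}.
$$

Now $1/\sigma_t\le1+\varepsilon^{1/2}/t$, so that

$$
MtQ\lesssim L^8M\min(1/\sigma_t,\ tM^{1/2})\le L^8M\{1+(\varepsilon M)^{1/4}\}\le2L^8N_0(M)^2 .
$$

Hence $\rho\lesssim L^{-8}$ again.

These estimates used only that $\omega_i$ is supported in $S_i$ and is $O(1/\ell)$, so they also apply to $\tilde\omega_i$. Take a union bound over the $O(L^2)$ choices of $J$ and tent, and add the errors over the tents. This gives the first two assertions with probability $1-o(1)$.

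For the third, independence shows that the contribution $\tilde p$ of one tent satisfies

$$
E\int\tilde p^2d\tau\lesssim t+\frac{t}{Q\ell}\left(1+\frac\ell{mw}\right)\left(1+\frac{\ell}{mw'}\right)\lesssim1+\frac{1}{Q\sigma_t}+\frac{t}{N_1w}+\frac{L^8t}{N_1^2ww'} .
$$

Since $\sigma_t\gtrsim t\ge\delta/K\ge\delta M^{-1/2}$, we have $1/(Q\sigma_t)\lesssim_\delta1$ and $t/w\lesssim_\delta M$. Using $M\le J^2$ and $1/t\le K/\delta$, we also have

$$
\frac t{ww'}=\delta^{-6}\,\frac{M(t^2+\varepsilon)+\varepsilon J^2}{t}\lesssim_\delta M+\varepsilon M^2 .
$$

As $M\le N_1^2$, it follows that $E\int\tilde p^2d\tau\lesssim_\delta L^{14}\Lambda$. Summing over tents by the triangle inequality, and then over $J$, gives $E\sum_J\int\tilde p_J^2\,d\tau\lesssim_\delta L^{17}\Lambda$. Markov's inequality completes the proof. ∎

From now on we fix a ring for which Lemma 6 holds.

### 4.3 Accuracy of the Quadrature

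**Lemma 7.** *For each $J$ there is a conjugate-linear map $P\mapsto q_P$, from trigonometric polynomials with frequencies $|j|\le2J$, $|k|\le2K$ to functions constant on bins, such that whenever $\|H\|_*<\infty$,*

$$
\left|\int\tfrac12\bar\kappa\,q_PH\,d\tau-\int\bar PH\,d\tau\right|\lesssim\delta^{1/2}\|H\|_*\|P\|. \tag{10}
$$

*Moreover*

$$
\int|q_P|^2d\lambda\lesssim_\delta L^{17}\Lambda\sup|P|^2, \tag{11}
$$

*and $q_P(\phi-1/J,\theta)$ is also constant on bins.*

*Proof.* Expanding the products $U_iV_i$ gives $p_J=\sum_rc_r\omega_r1_{D_r}$. Here $c_r>0$ is a constant, $\omega_r$ is one of the weights $\omega_i$, and $D_r$ is the set of lines whose $\alpha$ and $\beta$ lie in a given pair of arcs of that cluster. Discard the terms that vanish identically. For the others choose $Y^r\in D_r$ with $\omega_r(Y^r)>0$, and set

$$
q_P=2\sum_rc_r\,\frac{\omega_r(Y^r)\bar P(Y^r)}{\bar\kappa(Y^r)}\,1_{D_r}.
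$$

By construction, this function and its rotation are constant on bins, apart from null sets.

Integrate (3) along the segment in $(\alpha,\beta)$ from $Y^r$ to another point of $D_r$. As long as $\theta$ remains in $\Theta$, the changes in the coordinates satisfy

$$
|\Delta x|\lesssim\frac{w+\nu w'}{\sigma_t}\lesssim\frac{\delta^3}J,\qquad|\Delta y|\lesssim\frac{\delta^3}{K},\qquad|\Delta\theta|\lesssim\delta^2t,\qquad|\Delta\phi|\le\delta^2\ell .
$$

For small $\delta$ the segment therefore never leaves the corresponding set $S_i$. Over $D_r$, the weight $\omega_r$ varies by $O(\delta^2/\ell)$ and $\kappa$ varies by a factor $1+O(\delta^2)$. Consequently $|\kappa q_P|\lesssim\tilde p_J\sup|P|$, which gives (11). Also

$$
\left|\tfrac12\bar\kappa q_P-p_J\bar P\right|\lesssim\delta^2\,\tilde p_J\left\{|P|+J^{-1}(\partial_xP)^\sharp+K^{-1}(\partial_yP)^\sharp\right\},
$$

where $\sharp$ refers to the parameters $2J,2K$.

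We now make three replacements in the first integral of (10).

1. Replacing $\frac12\bar\kappa q_P$ by $p_J\bar P$ costs $O(\delta^2)\|H\|_*\|P\|$. This follows from the Cauchy–Schwarz inequality, the bound $[\tilde p_J]\lesssim1$, Lemma 4 and Bernstein's inequality.
2. Replacing $p_J$ by $\Xi_J$ costs $O(1/L)\|H\|_*\|P\|$, by Lemma 6 and $\|P\|_*\lesssim\|P\|$.
3. Replacing $\Xi_J$ by 1 costs $O(\delta^{1/2})\|H\|\|P\|$. Indeed, for each $x$ the set of $y$ with $\Xi_J\ne1$ has length $O(\delta/K)$, while $\sup_y|P|^2\lesssim K\int|P|^2dy$.

For large $M$ these give (10). ∎

### 4.4 The Estimator

Dividing by $b_{jk}$ amplifies quadrature errors at high angular frequencies. To offset this, we apply the rule at each scale $J$ to a difference of $H$ at that scale.

Partition the indices with $j\ge k$ and $(j+1)(k+1)\le M$ into blocks $\mathcal C_J$. For $J=M^{1/2}$ the block consists of those with $j-k\le J$. For larger $J$ it consists of those with $J/2<j-k\le J$. In $\mathcal C_J$ we have $j\le2J$ and $k\le2K$, so $|\mathcal C_J|\lesssim M$.

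For $(j,k)\in\mathcal C_J$ let $q_{jk}$ be the function that Lemma 7 assigns to $P=e^{i(jx-ky)}$. Put $\tilde q_{jk}=q_{jk}$ in the first block, and in the others put

$$
\tilde q_{jk}(\phi,\theta)=\frac{q_{jk}(\phi-1/J,\theta)-q_{jk}(\phi,\theta)}{e^{i(j-k)/J}-1}.
$$

The denominators are bounded away from zero. The statistics $\tilde h_{jk}=n^{-1}\sum_i\tilde q_{jk}(Y_i)$ are linear in the bin counts, and (11) gives

$$
\operatorname{var}\tilde h_{jk}\lesssim_\delta n^{-1}L^{17}\Lambda . \tag{12}
$$

Let $H=\kappa\mathcal Pf$. Put $H_J=H$ for the first block, and $H_J(x,y)=H(x+1/J,y+1/J)-H(x,y)$ for the others. By (4), the rotation invariance of $\kappa$ and $\tau$, and duality in (10),

$$
\sum_{\mathcal C_J}|E\tilde h_{jk}-h_{jk}|^2\lesssim\delta\,\|H_J\|_*^2 . \tag{13}
$$

Introduce the norm

$$
\|f\|_\circ^2=\sum_{j,k\ge0}\left(M^{1/2}+|j-k|\right)\left\{1+\frac{(j+1)^2(k+1)^2}{M^2}\right\}|h_{jk}|^2 .
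$$

Both exponentials accompanying $h_{jk}$ in (4) have angular frequency $j-k$. Also $\sum_JJ|e^{i(j-k)/J}-1|^2\lesssim|j-k|$, the sum being over powers of 2. Therefore

$$
\sum_JJ\|H_J\|_*^2\lesssim\|f\|_\circ^2. \tag{14}
$$

Let $\mathcal V$ be the space of real functions in the span of the $Z_{jk}$ with $(j+1)(k+1)\le M$, and let $\Pi$ be the orthogonal projection onto it. Define $\tilde f\in\mathcal V$ to have coefficients $\tilde h_{jk}/b_{jk}$ for $j>k$ and $\operatorname{Re}\tilde h_{jj}/b_{jj}$ on the diagonal. The remaining coefficients are determined by conjugation.

The formula for $E\tilde f$ defines a real-linear map $f\mapsto\mathcal Tf$. The bounds (13) and (14) hold for this map whenever $\|f\|_\circ<\infty$. We can therefore fix $\delta$ so small that

$$
\|\mathcal Tf-\Pi f\|_\circ\le\tfrac12\|f\|_\circ . \tag{15}
$$

The restriction $\mathcal T_0$ of $\mathcal T$ to $\mathcal V$ then has an inverse of norm at most 2 with respect to $\|\cdot\|_\circ$. Our estimator is

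$$
\hat f=\mathcal T_0^{-1}\tilde f .
$$

*Proof of Proposition 2.* If $(j+1)(k+1)\le M$, then $j+k+1\lesssim M^{1/2}+|j-k|$. Hence $\|\cdot\|\lesssim\|\cdot\|_\circ$ on $\mathcal V$. For the other indices, $M^{1/2}+|j-k|\lesssim j+k+1$. Since $a>1$, every $f\in\mathcal F_0$ thus satisfies

$$
\|f-\Pi f\|+\|f-\Pi f\|_\circ\lesssim M^{-a}.
$$

Now $E\hat f-\Pi f=\mathcal T_0^{-1}\mathcal T(f-\Pi f)$, so (15) gives $\|E\hat f-f\|\lesssim M^{-a}$. By (12),

$$
E\|\hat f-E\hat f\|^2\lesssim E\|\tilde f-E\tilde f\|_\circ^2\lesssim n^{-1}L^{17}\Lambda\sum_JJ|\mathcal C_J|\lesssim n^{-1}L^{17}M^2\Lambda .\qquad∎
$$

*Proof of the upper bound in Theorem 1.* If $M_*$ is bounded, use $\hat f=1$. Otherwise let $M$ be the largest power of 4 not exceeding $M_*(\log M_*)^{-24}$. The ratio $N_0(M)/M^{1/2}$ is nondecreasing in $M$, and $N_0(M_*)\le N$. Hence $L^{12}N_0(M)\le N$.

Since $M_*\le M_S$, we also have

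$$
n^{-1}M^{2a+2}\Lambda\le3(M/M_*)^{2a+2}\lesssim L^{-17}.
$$

Proposition 2 gives risk $\lesssim M^{-2a}\lesssim M_*^{-2a}(\log M_*)^{48a}$. ∎

## 5. THE CHOICE OF CLEARANCE

**Corollary 1.** *Let*

$$
M^\circ=\min\left\{n^{1/(2a+2)},\ (nN)^{1/(2a+3)},\ (nN^4)^{1/(2a+5)},\ N^{5/3}\right\}.
$$

*Up to the logarithmic factors in Theorem 1, $\inf_{0\le\varepsilon\le1}\mathcal M(n,N,\varepsilon)$ is $(M^\circ)^{-2a}$, and this is attained at $\varepsilon=M^\circ/N^2$.*

*Proof.* Substituting this value of $\varepsilon$ gives $M_*\ge M^\circ$. Conversely, for every $\varepsilon$, $M_*$ is at most the first, second and fourth terms. If $M_*\le N$, then $M_*^{2a+5}\le nN^3$. If $M_*>N$, then (1) forces $\varepsilon\ge M_*/N^2$, and so $M_*^{2a+4}\le nN^2/\varepsilon\le nN^4/M_*$. In either case $M_*$ is at most the third term as well. ∎

There are thus four regimes. Logarithmic factors are omitted in the table.

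| Expected number of emissions | Risk at $\varepsilon=0$ | Risk at the best clearance |
|---|---|---|
| $n\le N^{2a+2}$ | $n^{-a/(a+1)}$ | $n^{-a/(a+1)}$ |
| $N^{2a+2}\le n\le N^{3a+7/2}$ | $N^{-2a}$ | $(nN)^{-2a/(2a+3)}$ |
| $N^{3a+7/2}\le n\le N^{(10a+13)/3}$ | $N^{-2a}$ | $(nN^4)^{-2a/(2a+5)}$ |
| $n\ge N^{(10a+13)/3}$ | $N^{-2a}$ | $N^{-10a/3}$ |

The critical rate of JS remains necessary at every clearance: by Proposition 1, attaining the undiscretized rate requires $N\gtrsim n^{1/(2a+2)}$. Their saturation phenomenon, on the other hand, depends on the radius. A ring in contact with the object gains at most logarithmically from counts beyond $N^{2a+2}$. A suitably divided ring at the right distance continues to improve until $n$ reaches $N^{(10a+13)/3}$. Even then no ring with $\varepsilon\le1$ resolves more than about $N^{5/3}$ coefficients uniformly over $\mathcal F_0$, although it records of order $N^2$ counts.

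These conclusions concern the classes of JS, which permit finer structure near the rim than in the interior, and ideal detectors that may be arbitrarily narrow. We have not determined the logarithmic factors in Theorem 1. Theorem 2 is only a lower bound, and the exact exponent for equal detectors at intermediate clearances remains open.
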